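# How Far Sampling Design Can Improve Geostatistical Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Zhang, Huang and Ing stated that the generalized information criterion is consistent for diverging penalties of order $o(n^{(1+\delta)/2})$ when Ornstein–Uhlenbeck covariates and errors are sampled, with measurement noise, on a regular grid in $[0,n^\delta]$. For $0\le\delta<1$, a fixed number $p$ of independent covariates and known covariance parameters, we determine how much can be gained by choosing the sites from maps of the covariates. The rate cannot be improved. The largest admissible penalty and the exponent of the worst-case under-fitting probability can be multiplied by exactly a constant $G_p>1$. No consistent selection rule has a better exponent, even with sequential sampling. We show that $G_1=\pi\sqrt{2/3}$ and that $G_p-1\sim 2\cdot6^{2/3}E(\zeta^2)\,p^{-2/3}$ as $p\to\infty$, where $\zeta$ has Chernoff's distribution. On the unit square, with one covariate and product exponential covariances, the gain in information is unbounded.*

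**Keywords.** *Chernoff's distribution; Error exponent; Generalized information criterion; Optimal design; Taut string; Variable selection.*

## 1 Geostatistical Models and Sampling Designs

Let $D=[0,n^\delta]$ with $0\le\delta<1$, and let $p$ be fixed. Responses $Z=(Z_1,\dots,Z_n)^\top$ are taken at sites $s_1,\dots,s_n\in D$ and follow
$$Z_i=\beta_0+\sum_{j=1}^p\beta_jx_j(s_i)+\eta(s_i)+\varepsilon_i;\quad i=1,\dots,n. \tag{1}$$
Here $\eta$ and $x_j$ are centered Gaussian processes with covariances $\sigma_\eta^2e^{-\kappa_\eta|h|}$ and $\sigma_j^2e^{-\kappa_j|h|}$, and $\varepsilon_i\sim N(0,\sigma_\varepsilon^2)$. All of these are independent, and all covariance parameters are positive and known. We choose the units of the covariates so that $2\kappa_j\sigma_j^2=2\kappa_\eta\sigma_\eta^2=v$, and put
$$N=\frac{\sqrt v}{2\sigma_\varepsilon}\,n^{(1+\delta)/2}.$$

We distinguish three kinds of design.

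- A *blind* design has sites that are independent of all the random terms in (1). The regular grid $s_i=in^{\delta-1}$ is an example.
- A *map-based* design may use the entire paths of $x_1,\dots,x_p$, as when the covariates come from remote sensing.
- A *sequential* design may also use $Z_1,\dots,Z_{i-1}$ in choosing $s_i$.

Independent randomization and repeated sites are allowed. Write $X=(x_j(s_i))$ and $\Sigma=(\sigma_\eta^2e^{-\kappa_\eta|s_i-s_k|})+\sigma_\varepsilon^2I$. The information matrices for the slopes, with known and with unknown intercept, are
$$M_0=X^\top\Sigma^{-1}X,\qquad M=M_0-\frac{X^\top\Sigma^{-1}\mathbf 1\mathbf 1^\top\Sigma^{-1}X}{\mathbf 1^\top\Sigma^{-1}\mathbf 1}.$$
By the *optimal design* we mean a measurable choice of sites that maximizes the smallest eigenvalue of $M$. It is map-based. Since $M$ is continuous in the sites, repeated sites can be separated at an arbitrarily small cost.

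Every subset $\alpha\subset\{1,\dots,p\}$ is a candidate model, and $\alpha^c=\{j\ge1:\beta_j\ne0\}$ is the smallest correct one. Let $X_\alpha$ consist of $\mathbf 1$ and the columns of $X$ indexed by $\alpha$. The generalized information criterion (GIC) [14] selects the minimizer $\hat\alpha_\lambda$ of
$$\mathrm{GIC}_\lambda(\alpha)=\min_b\,(Z-X_\alpha b)^\top\Sigma^{-1}(Z-X_\alpha b)+\lambda|\alpha|.$$

## 2 Limits of Model Selection

For the regular grid, Theorem 3 of Zhang, Huang and Ing [17] gives consistency of $\hat\alpha_\lambda$ when $\lambda\to\infty$ and $\lambda/N\to0$. Their Corollary 1 exhibits a penalty that succeeds under one sampling scheme and fails under another. We ask what the best possible scheme achieves with the same region and the same number of observations.

The theory of [17] was extended to estimated and misspecified covariances in [3], and infill estimability of a slope is studied in [2, 4]. Design theory for correlated errors [5, 15] concerns smooth regression functions, whose information is bounded on a fixed region. Designs that use covariate maps have been optimized numerically [8]. We know of no earlier sharp bound for them when the covariates are rough.

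The answer involves the following constant. Let $W$ be a standard Brownian motion in $\mathbb R^p$, and define
$$\mathcal E_p(T)=\min\Big\{\int_0^T|f'|^2:\ \max_{[0,T]}|p^{-1/2}W-f|\le\tfrac12\Big\},\qquad G_p=2\lim_{T\to\infty}\{\mathcal E_p(T)/T\}^{1/2}. \tag{2}$$
Lemma 2 shows that the limit exists and is nonrandom. For $p=1$ the minimizer is the Brownian taut string of Lifshits and Setterqvist [13].

**Theorem 1** *As $n\to\infty$:*

*(i) Every blind design has $E(\operatorname{tr}M)\le(1+o(1))pN$, and the regular grid has $M/N\xrightarrow{P}I$.*

*(ii) $\sup_{s_1,\dots,s_n}\operatorname{tr}M/(pN)\xrightarrow{P}G_p$, and the optimal design has $M/N\xrightarrow{P}G_pI$.*

*The same statements hold for $M_0$.*

Fix $a>0$, and let $\mathcal B_a$ be the set of coefficient vectors whose nonzero slopes have absolute value at least $a$. The worst-case under-fitting probability of a rule $\hat\alpha$, given the covariate paths, is
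$$U_n(\hat\alpha)=\sup_{\beta\in\mathcal B_a}P_\beta(\alpha^c\not\subset\hat\alpha\mid x_1,\dots,x_p).$$
The next theorem gives a lower bound over all designs and all consistent rules, and shows that GIC attains it. Part (ii) covers BIC.

**Theorem 2** *(i) For any sequential design, and any rule with $P(\hat\alpha=\emptyset)\to1$ when all coefficients vanish,*
$$U_n(\hat\alpha)\ge\exp\{-(G_p+o_P(1))\,a^2N/2\}. \tag{3}$$

*(ii) If $\lambda\to\infty$ and $\lambda/N\to0$, then $\hat\alpha_\lambda$ with the optimal design attains equality in (3). On the regular grid, $U_n(\hat\alpha_\lambda)=\exp\{-(1+o_P(1))a^2N/2\}$.*

*(iii) If $\lambda\to\infty$ and $\limsup\lambda/N<G_pa^2$, then the optimal design gives $P(\hat\alpha_\lambda=\alpha^c)\to1$ for every $\beta\in\mathcal B_a$. If $\liminf\lambda/N>G_pa^2$, then every map-based design gives $P(\hat\alpha_\lambda=\alpha^c)\to0$ at $\beta_1=\dots=\beta_p=a$. For the regular grid, both assertions hold with $1$ in place of $G_p$.*

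It remains to evaluate $G_p$. The value of $G_1$ follows from the scalar energy constant found by Lifshits and Podchishchailov [12]. Their method uses the fact that a scalar taut string minimizes all convex energies at once. For several covariates we need a different argument. Let $\zeta$ be the location of the maximum of a two-sided standard Brownian motion minus $t^2$, so that $E(\zeta^2)\approx0.2636$ [7].

**Theorem 3** *The sequence $G_p$ is nonincreasing, and $1<G_p\le G_1=\pi\sqrt{2/3}$. For every $\theta>0$,*
$$G_p=1+2\cdot6^{2/3}E(\zeta^2)\,p^{-2/3}+O(p^{-5/6+\theta}),\quad\text{as }p\to\infty.$$

Thus $G_1\approx2.565$, and $G_p\approx1+1.74\,p^{-2/3}$ for large $p$. When $\delta=0$, $N$ is proportional to $\sqrt n$, so the grid needs asymptotically $G_p^2$ times as many observations as the optimal design. For one covariate this factor is $2\pi^2/3\approx6.58$, whatever the covariance parameters.

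We close with an example in the plane, where a map improves the rate itself.

**Theorem 4** *Consider (1) with $p=1$ and $D=[0,1]^2$, and with $|h|$ replaced by $|h_1|+|h_2|$ in both covariances. There are constants $0<c<C<\infty$ such that:*

*(i) Every blind design with $n\ge2$ has $E(M)\le C\sqrt n\log n$.*

*(ii) With probability tending to one, $c\sqrt n(\log n)^{3/2}\le\sup_{s_1,\dots,s_n}M\le C\sqrt n(\log n)^{3/2}$.*

**Corollary 1** *In the setting of Theorem 4, let $\lambda=\sqrt n(\log n)^{5/4}$. The optimal design gives $P(\hat\alpha_\lambda=\alpha^c)\to1$ for every $\beta_1$. Every blind design gives $P(\hat\alpha_\lambda=\alpha^c)\to0$ for every $\beta_1\neq0$.*

## 3 Proofs of Theorems 1 and 2

For a continuous scalar or vector function $w$ and a finite measure $\nu$ on a compact interval, let
$$J_\nu(w)=\inf_f\Big\{\int|f'|^2\,dt+\int|w-f|^2\,d\nu\Big\}.$$
This is a nonnegative quadratic form in $w$. It is additive over coordinates, is unchanged by adding constants to $w$, and is at most $\int|w'|^2$. Define a matrix $\mathbf J_\nu(w)$ by $c^\top\mathbf J_\nu(w)c=J_\nu(c^\top w)$. Its trace is $J_\nu(w)$.

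If $\nu$ has mass at most $m$, we may restrict the infimum to $f$ with $\|f\|_\infty\le\|w\|_\infty$ and $\int|f'|^2\le m\|w\|_\infty^2$. This set is compact in the uniform norm, so $J_\nu(w)$ is weakly continuous in $\nu$.

Put $T=2N$ and $h=n^\delta/T$. To a design we attach the measure $\nu$ on $[0,T]$ that gives mass $T/n$ to each $s_i/h$.

**Lemma 1** *There are a standard Brownian motion $W$ in $\mathbb R^p$ and a variable $R_n$ with $E(R_n)=o(T)$, both functions of the covariates alone, such that for all designs and all unit vectors $c$,*
$$\big|(c^\top Mc)^{1/2}-J_\nu(c^\top W)^{1/2}\big|\le R_n^{1/2}.$$
*The same holds for $M_0$.*

*Proof.* We use the kernel ridge identity
$$z^\top\Sigma^{-1}z=\min_f\Big\{\|f\|_\eta^2+\sigma_\varepsilon^{-2}\sum_i(z_i-f(s_i))^2\Big\}, \tag{4}$$
where the reproducing kernel norm of $\eta$ is given by
$$v\|f\|_\eta^2=\int_D(f'^2+\kappa_\eta^2f^2)+\kappa_\eta\{f(0)^2+f(n^\delta)^2\}.$$
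Let $\tilde x(t)=x(ht)/\sqrt{vh}$, and rescale $f$ in the same way. Since $vh/\sigma_\varepsilon^2=T/n$,
$$J_\nu(c^\top\tilde x)\le c^\top Mc\le c^\top M_0c\le J_\nu(c^\top\tilde x)+Cn^\delta\sup_D|x|^2.$$
The first inequality drops the terms containing $\kappa_\eta$. The last restricts $f$ to $\|f\|_\infty\le\|c^\top x\|_\infty$. The final term has mean $O(n^\delta\log n)=o(T)$.

By the Ornstein–Uhlenbeck equation, $\tilde x$ is a Brownian motion $W$ plus an absolutely continuous function. The squared derivative of that function has integral $v^{-1}\sum_j\kappa_j^2\int_Dx_j^2$, whose mean is $O(n^\delta)$. The triangle inequality for $J_\nu^{1/2}$ completes the proof. ∎

**Lemma 2** *The limit in (2) exists almost surely and is a positive constant, with $G_1=\pi\sqrt{2/3}$. Uniformly in $p$ and $T\ge2$, the variable $\mathcal E_p(T)/T$ is bounded in $L^2$, and*
$$|E\mathcal E_p(T)/T-G_p^2/4|\le CT^{-1/2}. \tag{5}$$
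*Moreover, with the maximum taken over all measures of mass $T$ on $[0,T]$,*
$$T^{-1}\max_\nu J_\nu(W)\xrightarrow{P}pG_p/2,\quad\text{as }T\to\infty. \tag{6}$$

*Proof.* We quote the following from [13, Section 2.2 and Theorems 1.1–1.2] and [12, Section 7.2]. For $p=1$, with the extra constraints $f(0)=0$ and $f(T)=W(T)$, the minimum in (2) has all moments. Divided by $T$, it tends to $\pi^2/6$ almost surely and in every $L^q$. Approximating each coordinate separately bounds $\mathcal E_p(T)$ by an average of $p$ copies of $\mathcal E_1(T)$. This gives the $L^2$ bound.

Two admissible paths $f_1,f_2$ on intervals with a unit overlap can be joined by using $(1-u)f_1+uf_2$ on the overlap, where $u$ runs linearly from 0 to 1. The result is admissible. Its derivative differs from $(1-u)f_1'+uf_2'$ by $f_2-f_1$, which has norm at most 1.

Now cut $[0,S]$ into intervals of length $T$. Use disjoint intervals for a lower bound, and intervals with unit overlaps for an upper bound. The strong law gives
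$$\frac{E\mathcal E_p(T)}{T}\le\liminf_{S\to\infty}\frac{\mathcal E_p(S)}S\le\limsup_{S\to\infty}\frac{\mathcal E_p(S)}S\le\frac{\{(E\mathcal E_p(T))^{1/2}+1\}^2}{T-1}.$$
This proves existence, positivity and (5). Joining a minimizer to pinned paths on $[0,1]$ and $[T-1,T]$ increases the square root of its energy by $O_P(1)$. Hence $G_1^2/4=\pi^2/6$.

For (6), put $w=W/\sqrt p$. The minimax theorem gives
$$\max_\nu J_\nu(w)=\inf_f\Big\{\int_0^T|f'|^2+T\|w-f\|_\infty^2\Big\},$$
a penalized form of the classical duality between optimal design and uniform approximation [10]. By Brownian scaling, the least energy per unit time at radius $R$ tends to $G_p^2/(16R^2)$. The energy is monotone in $R$, so finite grids of radii suffice to pass to the limit in the infimum. The limit is $\min_R\{G_p^2/(16R^2)+R^2\}=G_p/2$. ∎

We also need a stationary approximation of Brownian motion, which solves the quadratic problem studied in [9]. Let $\tilde w$ be $p^{-1/2}$ times a two-sided standard Brownian motion in $\mathbb R^p$, and set
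$$y(t)=\int_{-\infty}^t(t-s)e^{s-t}\,d\tilde w(s),\qquad r=y',\qquad w(t)=r(t)-r(0)-\int_0^ty. \tag{7}$$
The filter from $d\tilde w$ to $dw$ has transfer function $-(1+\omega^2)/(1+i\omega)^2$, of modulus one. So $w$ has the law of $\tilde w$. The path $f_0=w-r$ satisfies $f_0'=-y$ and $f_0''=-r$. Direct calculation gives
$$dr=d\tilde w-(2r+y)\,dt,\qquad E|y|^2=\tfrac14,\qquad E(r\cdot y)=0,$$
$$\rho(t):=E\{r(0)\cdot r(t)\}=\tfrac14(1-|t|)e^{-|t|}.$$

**Proof of Theorem 1.** By Lemma 1, it suffices to bound $\mathbf J_\nu(W)$. Fix $T_0$, and cut $\lfloor T/T_0\rfloor$ blocks of length $T_0$ out of $[0,T]$. Minimizing separately on each block shows that $\mathbf J_\nu(W)$ dominates the sum of the block matrices in the positive semidefinite order. These matrices have bounded second moments. They are independent if the design on each block uses only the increments of $W$ on that block.

(i) Taking $f=f_0$ gives $EJ_\nu(W)\le p(T/4+T/4)=pN$ for every fixed $\nu$ of mass $T$. This proves the first claim.

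For the grid, the block measures approach Lebesgue measure, because $T/n\to0$. By expansion in cosines, the block means tend to
$$\sum_{m\ge1}(1+\pi^2m^2/T_0^2)^{-1}I\succeq(T_0/2-1)I.$$
Apply Chebyshev's inequality and let $T_0\to\infty$. The smallest eigenvalue of $M/N$ is then at least $1-o_P(1)$. Together with the bound on the mean trace, this gives $M/N\to I$ in probability, and likewise for $M_0$.

(ii) The upper bound on the trace is (6). It is therefore enough to find, for each $\epsilon>0$, a design for which the smallest eigenvalue exceeds $(G_p-\epsilon)N$ with probability tending to one.

Give each block $\lfloor nT_0/T\rfloor$ sites, and place the remaining sites arbitrarily. The number of sites per block tends to infinity. For a path $W$ on $[0,T_0]$, let $\phi(W)$ be a measurable choice of block measure maximizing $J_\nu(W)$ over these sites. Put $A_n=E\mathbf J_{\phi(W)}(W)$. By weak continuity, Fatou's lemma and (6), for large $T_0$,
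$$\liminf_n\operatorname{tr}A_n>p(G_p-\epsilon)T_0/2.$$

Let $W^{(i)}$ be the increment path on block $i$. Use the measure $\phi(O_iW^{(i)})$ there, where $O_i$ cycles through the signed permutation matrices. The matrix of block $i$ has mean $O_i^\top A_nO_i$. The average of these means over a cycle is $(\operatorname{tr}A_n/p)I$. Chebyshev's inequality completes the proof. ∎

**Proof of Theorem 2.** (i) Condition on the covariates, and regard any randomization as part of the data. Let $P_0$ be the law of the data when all coefficients vanish, and $P_j$ the law when the only nonzero coefficient is $\beta_j=a$.

Once the data are fixed, so are the sites. Integrating out $\eta$ therefore shows that the likelihood is the usual normal likelihood at the realized sites. Write $\Sigma=LL^\top$ with $L$ lower triangular. Under $P_0$, entry $i$ of $L^{-1}Z$ is standard normal given the past. Row $i$ of $L^{-1}X$ is bounded and determined by the past. Hence the Kullback–Leibler divergence is
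$$\mathrm{KL}(P_0,P_j)=\tfrac12a^2E_0(M_0)_{jj}.$$
By Theorem 1(ii), this is at most $(G_p+o_P(1))a^2N/2$ for some $j$. The data processing inequality gives
$$P_0(\hat\alpha=\emptyset)\log\frac1{P_j(\hat\alpha=\emptyset)}\le\mathrm{KL}(P_0,P_j)+\log2.$$
Since $P_0(\hat\alpha=\emptyset)\to1$ in probability, (3) follows. On the grid, the same argument gives (3) with $1$ in place of $G_p$.

(iii) Suppose that $M/N\to gI$ in probability, where $g=G_p$ for the optimal design and $g=1$ for the grid. Given the covariates, the full-model slope estimate $\hat b$ is unbiased and normal with covariance $M^{-1}$. Up to a term free of $\alpha$,
$$\mathrm{GIC}_\lambda(\alpha)=\min_{\operatorname{supp}b\subset\alpha}(\hat b-b)^\top M(\hat b-b)+\lambda|\alpha|. \tag{8}$$
It follows that
$$\mathrm{GIC}_\lambda(\alpha)-\mathrm{GIC}_\lambda(\alpha^c)\ge\sum_{j\in\alpha^c\setminus\alpha}(gN\beta_j^2-\lambda)+o_P(N).$$
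For $\alpha\supsetneq\alpha^c$, the difference is at least $\lambda-O_P(1)$. This proves consistency.

Conversely, every map-based design has an index $j$ with $M_{jj}\le(G_p+o_P(1))N$, and for the grid $G_p$ may be replaced by $1$. Given the covariates and sites, deleting $x_j$ from the full model raises the residual quadratic form by a chi-square variable. It has at most one degree of freedom and noncentrality at most $a^2M_{jj}$. The increase is less than $\lambda$ with probability tending to one, so the full model is rejected.

(ii) If $j\notin\hat\alpha_\lambda$, comparison with the full model in (8) gives $\lambda_{\min}(M)\hat b_j^2\le p\lambda$. For $j\in\alpha^c$ this forces
$$|\hat b_j-\beta_j|\ge a-\{p\lambda/\lambda_{\min}(M)\}^{1/2}.$$
The normal tail bound yields $U_n(\hat\alpha_\lambda)\le2p\exp\{-(g+o_P(1))a^2N/2\}$. The reverse bound was proved in (i), which applies by (iii). ∎

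## 4 Proof of Theorem 3

We construct a design measure and an admissible path that nearly solve the two sides of the duality. The measure is carried by the contact points of a concave majorant, whose spacing is of order $\ell=p^{-1/3}$.

For a random variable $U$, write $U\lesssim c$ if $\|U\|_{L^q}\le C_qc$ for every $q<\infty$, with $C_q$ independent of $p$. For a process, $U\lesssim c$ means that $\sup_I|U|\lesssim c$ uniformly over intervals $I$ of length $\ell$. Likewise, $\operatorname{osc}U\lesssim c$ refers to $\sup_{s,t\in I}|U(s)-U(t)|$. Such bounds can be added and multiplied, by the inequalities of Minkowski and Hölder.

**Step 1: Fluctuations of the residual.** With the processes in (7), let
$$\Delta(s,t)=r(s)\cdot r(t)-\rho(s-t),\qquad Q(t)=\Delta(t,t)=|r(t)|^2-\tfrac14.$$
Take suprema over $s,s'$ in one interval of length $\ell$ and $t,t'$ in another. Then
$$\begin{gathered}\Delta(s,t)\lesssim\ell^{3/2},\qquad\Delta(s,t)-\Delta(s',t)\lesssim\ell^2,\\ \Delta(s,t)-\Delta(s',t)-\Delta(s,t')+\Delta(s',t')\lesssim\ell^{5/2}.\end{gathered} \tag{9}$$
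Indeed, each expression is a centered average of $p$ independent products of two normal variables. The Marcinkiewicz–Zygmund inequality supplies the factor $p^{-1/2}=\ell^{3/2}$, and each increment supplies the square root of its length. Rescale the intervals to unit length and divide by the claimed bound. The same estimate shows that the resulting fields are Hölder-$\frac12$ in every $L^q$, uniformly in $p$. Kolmogorov's criterion then bounds the suprema.

Define $B$ by $B(0)=0$ and $dB=(r/|r|)\cdot d\tilde w$. It is $p^{-1/2}$ times a two-sided standard Brownian motion. By Itô's formula,
$$d(Q-B)=(1-4|r|^2-2r\cdot y)\,dt+(2|r|-1)\,dB.$$
The drift is a centered average, and $|2|r|-1|\le4|Q|$. So both coefficients have $L^q$ norm $O(\ell^{3/2})$. The Burkholder–Davis–Gundy inequality gives
$$\operatorname{osc}(Q-B)\lesssim\ell^{5/2}. \tag{10}$$

**Step 2: The design measure.** Let $V(t)-\frac34t^2$ be the least concave majorant on $\mathbb R$ of $B(t)-\frac34t^2$. Using right derivatives, put
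$$Y=V-B\ge0,\qquad H=-\tfrac23V',\qquad d\nu=dt+dH.$$
By concavity, $\nu$ is a nonnegative measure. It is carried by $\{Y=0\}$. The pair $(Y,V')$ is stationary, because taking the majorant commutes with adding affine functions.

Let $m(u)$ and $t(u)$ be the value and location of the maximum of $B(t)-\frac34t^2-ut$. Put $\tau=(4/3)^{2/3}\ell$. By scaling and translation, $t(u)$ has the law of $\tau\zeta-2u/3$. The events $\{V'(0)>u\}$ and $\{t(u)>0\}$ agree almost surely. Hence $V'(0)$ has the law of $3\tau\zeta/2$.

The maximum of two-sided standard Brownian motion minus $t^2$ has mean $3E(\zeta^2)$ [6, Remark 2.5]. Thus $Em(0)=\frac94\tau^2E(\zeta^2)$. The function $m$ is convex, with derivative $-t(u)$ almost everywhere, so
$$Y(0)=\min_um(u)=m(0)-\int_0^\infty t(u)^+du-\int_{-\infty}^0t(u)^-du.$$
The two integrals have total mean $\frac34\tau^2E(\zeta^2)$. Therefore
$$EY(0)+\tfrac13EV'(0)^2=\big(\tfrac32+\tfrac34\big)\tau^2E(\zeta^2)=6^{2/3}E(\zeta^2)\,\ell^2. \tag{11}$$

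Both $\zeta$ and $m(0)/\ell^2$ have all moments, and $t+H(t)$ is monotone. It follows that $H\lesssim\ell$ and $Y\lesssim\ell^2$. Also, the variation of $H$ on $I_i=(i\ell,(i+1)\ell]$ is $\lesssim\ell$.

Let $\mu_i$ be the restriction of $dH$ to $I_i$, minus a point mass $H((i+1)\ell)$ at the right endpoint. Then $\mu_i$ has total variation $\lesssim\ell$, and for continuous $\phi$,
$$\int_{I_i}\phi\,dH=\big[\phi H\big]_{i\ell}^{(i+1)\ell}+\int_{I_i}\{\phi-\phi(i\ell)\}\,d\mu_i. \tag{12}$$
The boundary terms telescope on summing over $i$. This identity is pathwise, so $\phi$ may depend on $H$.

**Step 3: The main correction to the path.** Let $k(t)=\frac12e^{-|t|}$ and
$$g(t)=\int k(t-s)r(s)\,dH(s),\qquad\text{so that}\qquad dg'=g\,dt-r\,dH.$$
We claim that
$$g,\ g'\lesssim\ell,\qquad r\cdot g\lesssim\ell^{3/2},\qquad\operatorname{osc}(2r\cdot g-V)\lesssim\ell^{5/2}. \tag{13}$$

Both $g$ and $g'$ are linear combinations of $\int_{(t,\infty)}e^{t-s}r\,dH$ and $\int_{(-\infty,t]}e^{s-t}r\,dH$. One interval of length $\ell$ contributes $\lesssim\ell$ to either integral. So it suffices to bound them at one point, say $t=0$. By (12), the first equals
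$$\sum_{i\ge0}e^{-i\ell}\int_{I_i}\{r(s)-r(i\ell)\}\,d\mu_i(s)$$
up to an error $\lesssim\ell$. The function $\rho$ is Lipschitz, and $\rho''$ is bounded on each half-line. By (9), the inner product of increments of $r$ within $I_i$ and $I_j$ is therefore $\lesssim\ell\,1_{\{i=j\}}+\ell^2$. The squared norm of the sum is then
$$\lesssim\ell^2\sum_{i,j\ge0}e^{-(i+j)\ell}\big(\ell\,1_{\{i=j\}}+\ell^2\big)=O(\ell^2).$$
The second integral is treated in the same way. This proves the first claim.

Next let $K(t)=k(t)\rho(t)=\frac18(1-|t|)e^{-2|t|}$, so that
$$r(t)\cdot g(t)=\int K(t-s)\,dH(s)+\int k(t-s)\Delta(s,t)\,dH(s). \tag{14}$$
Take two intervals of length $\ell$ at distance $d$. By (9), the increments of $k(t-s)\Delta(s,t)$ in $s$ are $\lesssim e^{-d}\ell^2$. Its mixed increments in $s$ and $t$ are $\lesssim e^{-d}\ell^{5/2}$. By (12), the last term of (14) is thus $\lesssim\ell^2$, with oscillation $\lesssim\ell^{5/2}$.

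As a distribution, $K''$ is a point mass $-\frac34$ at zero plus the function $K_1(t)=(1-|t|/2)e^{-2|t|}$, and $\int K_1=\frac34$. Integrating by parts twice, the first term of (14) is
$$\tfrac12V(t)-\tfrac23(K_1*V)(t)=\tfrac23\int K_1(u)\{V(t)-V(t-u)\}\,du.$$
Since $V=B+Y$, we have $V(t)-V(t-u)\lesssim\ell^{3/2}(1+|u|)$. So this term is $\lesssim\ell^{3/2}$. Likewise,
$$(K_1*V)'(t)=\int K_1'(u)\{V(t-u)-V(t)\}\,du\lesssim\ell^{3/2}.$$
This proves (13).

**Step 4: An admissible path.** Put
$$F=|r-g|^2-\tfrac14+Y=Q-2r\cdot g+|g|^2+V-B.$$
By (9), (10) and (13), $F\lesssim\ell^{3/2}$ and $\operatorname{osc}F\lesssim\ell^{5/2}$. Its moving average $\psi(t)=\ell^{-1}\int_t^{t+\ell}F$ therefore satisfies $\psi,\psi'\lesssim\ell^{3/2}$ and $F-\psi\lesssim\ell^{5/2}$.

Let $\bar r=k*r$. Then $\bar r,\bar r'\lesssim1$. Since $\int K=1/16$, (9) gives $16\,r\cdot\bar r-1\lesssim\ell^{3/2}$. We may assume $\theta<1/6$. Set
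$$\gamma=p^\theta\ell^{5/2},\qquad g_1=8(\psi+\gamma)\bar r.$$
Then $g_1,g_1'\lesssim\ell^{3/2}$, and
$$|r-g-g_1|^2-\tfrac14=-Y-\gamma+\xi, \tag{15}$$
where
$$\xi=F-\psi-(\psi+\gamma)(16\,r\cdot\bar r-1)+2g\cdot g_1+|g_1|^2\lesssim\ell^{5/2}.$$

Take $T=p^3\ell$. Let $\Omega$ be the event that $|\xi|\le\gamma$ and $|H|\le\ell^{1/2}/2$ throughout $[0,T]$. By Markov's inequality and a union bound over $p^3$ intervals, $\Omega$ fails with probability smaller than any power of $1/p$. On $\Omega$, (15) shows that $f_0+g+g_1$ stays within $\frac12$ of $w$.

**Step 5: Matching bounds.** For a path $f_0+u$ on $[0,T]$, write
$$q_u=|r-u|^2-\tfrac14,\qquad\|u\|^2=\int_0^T(|u|^2+|u'|^2).$$
The path is admissible exactly when $q_u\le0$. All integrals below are over $(0,T]$. Expand the squares and integrate by parts, using $f_0''=-r$ and $dg'=g\,dt-r\,dH$. This gives
$$\int|f_0'+u'|^2dt+\int q_u\,d\nu=A+\|u-g\|^2-2\int H\,u\cdot u'\,dt+\big[2(f_0'+g')\cdot u+H|u|^2\big]_0^T, \tag{16}$$
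where
$$A=\int(|f_0'|^2+Q)\,dt+\int Q\,dH-\|g\|^2.$$
Admissible paths have $|u|\le|r|+\frac12$. For all of them, the boundary term is bounded by a single variable $\Gamma\lesssim1$. On $\Omega$,
$$2\Big|\int H\,u\cdot u'\,dt\Big|\le\tfrac12\ell^{1/2}\|u\|^2\le\|u-g\|^2+\ell^{1/2}\|g\|^2.$$
Since $\int q_u\,d\nu\le0$ for admissible paths, (16) gives, on $\Omega$,
$$\mathcal E_p(T)\ge A-\ell^{1/2}\|g\|^2-\Gamma.$$
For the reverse bound take $u=g+g_1$. By (15), $q_u\ge-2\gamma$ on the support of $\nu$. Hence, on $\Omega$,
$$\mathcal E_p(T)\le A+2\gamma\,\nu((0,T])+2\|g_1\|^2+\ell^{1/2}\|g\|^2+\Gamma.$$
Both $A/T$ and $\mathcal E_p(T)/T$ are bounded in $L^2$, so the complement of $\Omega$ is negligible. With (5), we obtain
$$G_p^2/4=E(A)/T+O(\gamma). \tag{17}$$

It remains to compute $E(A)$. Write $\approx$ for equality up to a term $\lesssim T\ell^{5/2}$. All boundary terms below are $\lesssim T^{1/2}$, which is smaller. By (10), (12), (13) and $\int Y\,d\nu=0$,
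$$\int Q\,dH\approx\int B\,dH=\int V\,dH+\int Y\,dt,\qquad\|g\|^2\approx\int r\cdot g\,dH\approx\tfrac12\int V\,dH.$$
Also $\int V\,dH\approx\frac23\int V'^2dt$. Hence
$$E(A)/T=\tfrac14+EY(0)+\tfrac13EV'(0)^2+O(\ell^{5/2}).$$
Combining this with (11) and (17), and taking square roots, proves the expansion.

The mean diagonal entry of a matrix of order $p+1$ is the average of the mean diagonal entries of its principal submatrices of order $p$. So (6) gives $G_{p+1}\le G_p$. The expansion shows that $G_p>1$ for large $p$, and hence for all $p$. The value of $G_1$ is in Lemma 2. ∎

## 5 Proofs of Theorem 4 and Corollary 1

Write $x=x_1$, and let $\|\cdot\|_x$ be its reproducing kernel norm. This norm is equivalent to that of $\eta$, since the two are tensor squares of equivalent norms on $[0,1]$. By (4), $M_0$ is within constant factors of
$$\tilde M=\min_f\Big\{\|f\|_x^2+\sum_i(x(s_i)-f(s_i))^2\Big\}=X^\top(C_x+I)^{-1}X,$$
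where $C_x$ is the covariance kernel of $x$ evaluated at the sites.

The intercept has little effect. Write $M=(X-b\mathbf 1)^\top\Sigma^{-1}(X-b\mathbf 1)$ for the minimizing $b$. Cauchy–Schwarz gives $|x(s_1)-b|^2\le\Sigma_{11}M$, and (4) gives $\mathbf 1^\top\Sigma^{-1}\mathbf 1\le\|1\|_\eta^2$. Hence $M\le M_0\le C(M+\|x\|_\infty^2)$, and it suffices to treat $\tilde M$.

In terms of a Brownian sheet $\mathbb B$,
$$x(u_1,u_2)=\sigma_1e^{-\kappa_1(u_1+u_2)}\,\mathbb B(e^{2\kappa_1u_1},e^{2\kappa_1u_2}). \tag{18}$$

(i) The sine expansion of $\mathbb B$ on $[0,e^{2\kappa_1}]^2$ gives $x=\sum_{i,j\ge1}\xi_{ij}\phi_{ij}$, with independent standard normal $\xi_{ij}$ and $\|\phi_{ij}\|_\infty\le C/(ij)$. Take for $f$ the partial sum over $ij\le\sqrt n$. Its squared norm is at most the corresponding sum of $\xi_{ij}^2$. For a blind design this yields
$$E(\tilde M)\le\#\{(i,j):ij\le\sqrt n\}+Cn\sum_{ij>\sqrt n}(ij)^{-2}=O(\sqrt n\log n).$$

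(ii) On a square $[0,b]^2$, the small ball estimate [1, 16] states that $-\log P(\|\mathbb B\|_\infty\le t)\asymp t^{-2}\log^3(1/t)$ as $t\to0$. The same order holds for $\varphi(t)=-\log P(\|x\|_\infty\le t)$. One direction follows from (18). For the other, the rectangular increments of $\mathbb B$ from the corner $(1,1)$ form a Brownian sheet bounded by $C\|x\|_\infty$.

Let $\mathcal K$ and $\mathcal U$ be the unit balls of $\|\cdot\|_x$ and $\|\cdot\|_\infty$. Take $t=n^{-1/4}(\log n)^{3/4}$, so that
$$\varphi(t)\asymp nt^2=\sqrt n(\log n)^{3/2}.$$
By the Gaussian isoperimetric inequality,
$$P\{x\in2\varphi(t)^{1/2}\mathcal K+t\,\mathcal U\}\ge\Phi\{(2-\sqrt2)\varphi(t)^{1/2}\}\to1.$$
On this event every design has $\tilde M\le4\varphi(t)+nt^2$. This is the upper bound.

For the lower bound we use the packing argument of Kuelbs and Li [11]. Fix $b$ so large that $\varphi(bt)\le\varphi(3t)/4$ for small $t$, and put $R=\varphi(3t)^{1/2}/b$. Let $f_1,\dots,f_m$ be a maximal subset of $R\mathcal K$ with mutual uniform distances above $2t$. The balls $bf_i+bt\,\mathcal U$ are disjoint. By the Cameron–Martin formula, each has probability at least $\exp\{-b^2R^2/2-\varphi(bt)\}$. Thus $m\le e^{3\varphi(3t)/4}$. The balls $f_i+3t\,\mathcal U$ cover $R\mathcal K+t\,\mathcal U$, so Anderson's inequality gives
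$$P(x\in R\mathcal K+t\,\mathcal U)\le e^{-\varphi(3t)/4}\to0.$$

Suppose that $x$ lies outside this closed convex set and that $4\|x\|_\infty\le t\sqrt n$. Both hold with probability tending to one. By separation, there is a signed measure $\mu$ of total variation one with
$$\int x\,d\mu>R\|\mu\|_*+t,\qquad\text{where }\|\mu\|_*=\sup_{f\in\mathcal K}\int f\,d\mu.$$
Draw $n$ sites independently from $|\mu|$. Let $\mu_n$ give each of them mass $\pm1/n$, according to the sign of $\mu$. The mean squares of $\|\mu_n-\mu\|_*$ and $\int x\,d(\mu_n-\mu)$ are at most $\sigma_1^2/n$ and $\|x\|_\infty^2/n$. By Chebyshev's inequality, some realization satisfies
$$\|\mu_n\|_*\le\|\mu\|_*+2\sigma_1/\sqrt n,\qquad\int x\,d\mu_n\ge R\|\mu\|_*+t/2.$$
For these sites, Cauchy–Schwarz gives
$$\tilde M^{1/2}\ge\frac{\int x\,d\mu_n}{(\|\mu_n\|_*^2+1/n)^{1/2}}\ge\min\Big\{R,\frac{t\sqrt n}{4\sigma_1+2}\Big\}.$$
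The square of the right side has order $\sqrt n(\log n)^{3/2}$. This proves Theorem 4.

Given $x$ and the sites, GIC includes the covariate when a chi-square variable with at most one degree of freedom and noncentrality $\beta_1^2M$ exceeds $\lambda$. By Theorem 4, $M/\lambda$ tends in probability to infinity for the optimal design, and to zero for every blind design. Since $\lambda\to\infty$, Corollary 1 follows. ∎
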